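# The Cost of a Common Construction Order in Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conversion of a similarity network to a Bayesian multinet begins by reorienting all local networks to one construction order. We determine the worst-case cost of this step under the best order. Suppose there are $n$ findings, each local network has treewidth at most $w\ge1$ apart from the hypothesis node, and each finding appears in at most $d\ge2$ local networks. Then the number of parents a node may need is $\Theta(\min(n,dw))$. For merging a type 1 similarity network into one Bayesian network on the same variables, it is $\Theta(\min(n,d^2w))$. Both lower bounds hold for strictly positive distributions with binary findings.

## 1 INTRODUCTION

A similarity network describes a diagnostic problem by several local Bayesian networks, each devoted to a few hypotheses. Heckerman (1991), who introduced the representation, merged the local networks into one Bayesian network. Geiger and Heckerman (1993, 1996) gave two alternatives: direct inference for strictly positive distributions, and conversion to a Bayesian multinet for type 1 networks. The first step of their conversion reorients all local networks to a common construction order. The 1993 paper does not say how to choose this order or how many arcs it adds.

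The same step occurs when networks from several experts are fused (Matzkevich and Abramson, 1992). Minimizing the number of parameters of the fused network is NP-hard (Peña, 2011), and recent methods are heuristic (Torrijos et al., 2026). The closest guarantees we know come from graph theory. For $k$ graphs on $n$ vertices, Theorem 1.7 of van den Heuvel and Kierstead (2021) gives a common order with at most $(k+1)t^2$ parents per node, where $t$ is the treedepth. For treewidth $w$ this is $O(kw^2\log^2 n)$, and it grows with $n$ even for paths. Corollary 5.2 of *Strong coloring numbers and shallow minors* (2026) gives a common order that controls connections along paths of length at most $r$, with a bound polynomial in $r$. Arc reversal, however, creates arcs along paths of any length.

In this paper, we show that the cost need not grow with the number of findings or of local networks. If the local networks have treewidth $w$ and each finding appears in at most $d$ of them, then some common order needs at most $(8d+2)(w+1)$ parents per node, and $dw-1$ can be unavoidable. A type 1 network can be merged into one Bayesian network with $O(d^2w)$ parents per node.

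Our main example shows that this second factor of $d$ is necessary. For treewidth one, it has $\sqrt n$ local networks, yet every Bayesian network on the same variables needs $\Omega(n^2)$ arcs, even if it is allowed a Kullback–Leibler error of a small constant times $\sqrt n$. We also show that treewidth cannot be replaced by the number of parents in the local networks. All these lower bounds concern the size of a representation. They do not apply to inference methods that avoid a common order.

We use standard facts about d-separation and conditional independence (Pearl, 1988), tree decompositions, and entropy.

## 2 DEFINITION OF WIDTH AND OVERLAP

Let $P(h,U)$ be a distribution over variables with finite domains. The values of $h$ are the *hypotheses*, and the variables in $U$ are the *findings*. Throughout, every hypothesis has positive prior probability. We write $P_a$ for the distribution of $U$ given hypothesis $a$, and $[\![A]\!]$ for the event $h\in A$.

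We recall the terminology of (Geiger and Heckerman, 1993). Two variables are *relevant* to each other if they are dependent given some set of other variables. They are *related* if they are connected in a minimal Bayesian network. By Theorems 1 and 2 of that paper, two variables are unrelated exactly when the variables can be split into two independent sets that separate them, and relevant variables are related.

**Definition** Let $A_1,\dots,A_k$ be sets of hypotheses that form a connected hypergraph covering all hypotheses. A *similarity network* consists of a Bayesian network $D_i$ of $P(h,V_i\mid[\![A_i]\!])$ for each $i$, called a *local network*. It is of *type 1* if each $V_i$ is the set of findings related to $h$ given $[\![A_i]\!]$, and of *type 2* if each $V_i$ is the set of findings relevant to $h$ given $[\![A_i]\!]$.

We put $V=\bigcup_iV_i$ and $n=|V|$.

**Definition** Let $G_i$ be the moral graph of $D_i$ with $h$ deleted. The *width* of a similarity network is the largest treewidth of a graph $G_i$. Its *overlap* is the largest number of sets $V_i$ that contain one finding.

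**Definition** A *common order* is a linear order of $V$, preceded by $h$. A *reorientation* replaces each $D_i$ by a Bayesian network of the same distribution whose arcs follow one common order.

As an example, consider a panel with three gauges whose readings are normally independent. Each of three faults makes the signal of one gauge leak into the other two. We compare each fault with normal operation. In each local network the leaking gauge is a parent of the other two, so the width is 1 and the overlap is 3. Whichever gauge comes last in a common order is the leaking gauge of some local network, and there it acquires both other gauges as parents.

## 3 FINDING A COMMON CONSTRUCTION ORDER

We first restate the problem in terms of the graphs $G_i$.

**Definition** Given an order of $V$, the *boundary* $B_i(v)$ of $v\in V_i$ is the set of vertices before $v$ that are joined to $v$ by a path in $G_i$ whose interior vertices all come after $v$.

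In a single graph, boundaries are kept small by placing separators early. With several graphs, a separator placed early for one graph enlarges boundaries in the others, which then need separators of their own. The algorithm below carries out all such repairs, and we show that they die out. Its ingredients, splitting a tree at a centroid and charging the splits to a potential, are standard. A common sequence of vertex sets, with separate charges for each graph and level, is also used in *Strong coloring numbers and shallow minors* (2026).

**Algorithm (Common order)**

**Input:** Graphs $G_i$ on vertex sets $V_i$, with each vertex in at most $d$ of these sets, and a tree decomposition $T_i$ of each $G_i$ with bags of size at most $p=w+1$.

**Output:** An order of $V$.

**Notation:**

- Each $v\in V_i$ has a fixed *home* in $T_i$, which is a node whose bag contains $v$.
- Each vertex has a *rank* $r(v)$, and $S_j=\{v:r(v)\ge j\}$.
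- For each $i$ and each $j\ge0$, $M_{ij}$ is a set of marked nodes of $T_i$. An *$(i,j)$-piece* is a component of $T_i-M_{ij}$.
- The *load* of a node $t$ in an $(i,j)$-piece is the number of vertices of $S_j$ with home $t$, plus $p$ times the number of neighbors of $t$ in $M_{ij}$. The load of a set of nodes is the sum of their loads.

1. Set all ranks to 0 and all $M_{ij}$ to $\emptyset$.
2. While some $(i,j)$-piece $C$ has load greater than $(8d+2)p$, repeat Lines 3–5.
3. Choose $t\in C$ such that each component of $C-t$ has at most half the load of $C$.
4. Add $t$ to $M_{ij}$.
5. For each $v$ in the bag of $t$, set $r(v):=\max(r(v),j+1)$.
6. Return $V$ in order of decreasing rank, breaking ties arbitrarily.

The node in Line 3 is a weighted centroid, which every tree has.

**Theorem 1** *On the stated input, the algorithm stops in polynomial time, and its order satisfies $|B_i(v)|<(8d+2)(w+1)$ for every $i$ and every $v\in V_i$.*

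**Proof:** We first bound the number of marks. Put $\theta=(4d+2)p$ and
$$\Phi_{ij}=\sum_{C}\max(0,\mathrm{load}(C)-\theta),$$
where the sum is over the $(i,j)$-pieces. Initially $\Phi_{ij}\le|S_j\cap V_i|$. Line 5 raises $\Phi_{ij}$ by at most 1 for each vertex of $V_i$ that enters $S_j$, and no vertex ever leaves $S_j$.

Suppose Line 4 splits an $(i,j)$-piece of load $W>(8d+2)p$. Each new piece inherits a load of at most $W/2$ and gains $p$ from the new mark. The inherited loads sum to at most $W$. There are three cases.

- If no new piece has load above $\theta$, then $\Phi_{ij}$ falls by $W-\theta>4dp$.
- If exactly one does, then $\Phi_{ij}$ falls by at least $W/2-p>4dp$.
- If two or more do, then together they contribute at most $W+2(p-\theta)$, so $\Phi_{ij}$ falls by at least $\theta-2p=4dp$.

Since $\Phi_{ij}\ge0$, after every iteration we have $4dp\,|M_{ij}|\le|S_j\cap V_i|$. Write $s_j=|S_j|$. Each vertex lies in at most $d$ sets $V_i$, so summing over $i$ gives
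$$p\sum_i|M_{ij}|\le s_j/4. \tag{1}$$
A vertex of rank exactly $j+1$ lies in the bag of a node of $M_{ij}$ for some $i$. Hence
$$s_{j+1}-s_{j+2}\le s_j/4. \tag{2}$$

We claim that $s_{j+1}\le s_j/2$ for all $j$. After finitely many iterations, both sides vanish for large $j$. If $s_{j+2}\le s_{j+1}/2$, then Equation 2 gives $s_{j+1}/2\le s_j/4$. The claim follows by downward induction.

Thus $s_j\le n2^{-j}$ after every iteration. By Equation 1, there are at most $n/(2p)$ iterations, and only levels $j\le\log_2n$ need to be stored. The running time is therefore polynomial.

It remains to bound the boundaries. Let $v\in V_i$ have final rank $j$. All vertices in bags of $M_{ij}$ have rank above $j$. So for a vertex of $G_i$ of rank at most $j$, the bags containing it lie in a single $(i,j)$-piece. Two adjacent such vertices share a bag and hence have the same piece. Let $C$ be the piece of $v$.

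Take $u\in B_i(v)$ and a path witnessing this. Every vertex of the path except possibly $u$ has rank at most $j$, so $u$ occurs in a bag of $C$. Also $u\in S_j$, because $u$ precedes $v$. If the home of $u$ is in $C$, then $u$ contributes 1 to the load of $C$. Otherwise the subtree of bags containing $u$ leaves $C$, so $u$ lies in the bag of a marked neighbor of $C$. Each such bag has at most $p$ vertices and contributes $p$ to the load. Finally, $v$ itself contributes 1. Hence $|B_i(v)|+1\le\mathrm{load}(C)\le(8d+2)p$. □

**Theorem 2 (Reorientation)** *Every similarity network of either type, with width at most $w$ and overlap at most $d$, has a reorientation in which each node has at most $(8d+2)(w+1)$ parents.*

**Proof:** Use the order of Theorem 1. On a path in $G_i$ from $v$ to an earlier vertex, the first vertex that precedes $v$ belongs to $B_i(v)$. Thus $B_i(v)\cup\{h\}$ separates $v$ from its other predecessors in the moral graph of $D_i$. Separation in the moral graph implies conditional independence, with no positivity assumption (Lauritzen et al., 1990). So we may take $B_i(v)\cup\{h\}$ as the parents of $v$. □

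Separation in the moral graph also implies d-separation. The arc-reversal procedure of (Peña, 2011), which finds the minimal independence map of a network for a given order, therefore meets this bound when run with our order.

## 4 CONVERSION TO A SINGLE BAYESIAN NETWORK

Heckerman (1991) forms a single network as the union of the local networks. We verify that the union of our reoriented networks is valid for every type 1 similarity network. The argument follows a path in the cover, as in Theorem 4 of (Geiger and Heckerman, 1993).

**Theorem 3 (Merging)** *If $P$ has a type 1 similarity network with width at most $w$ and overlap at most $d$, then $P(h,V)$ has a Bayesian network in which each node has at most $d(8d+2)(w+1)$ parents.*

**Proof:** Call a set of variables *free* in a distribution if it is independent of its complement. If $K$ and $K'$ are free, then the distribution factors over $K\cap K'$, $K\setminus K'$, and the complement of $K$. So $K\cap K'$ is free, and each variable lies in a smallest free set. Let $K_a(v)$ be this set for the finding $v$ in $P_a$.

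By the characterization of relatedness in Section 2, the smallest free set containing $h$ in $P(h,U\mid[\![A_i]\!])$ is $\{h\}\cup V_i$. Hence there is a distribution $Q_i$ such that
$$P_a(U)=P_a(V_i)\,Q_i(U\setminus V_i)\qquad\text{for all }a\in A_i. \tag{3}$$
If $v\notin V_i$, Equation 3 shows that $K_a(v)$ and its distribution are determined by $Q_i$. They are then the same for all $a\in A_i$.

Use the order of Theorem 1. Fix a hypothesis $a$ and a finding $v\in V$, and let $Y$ be the set of findings before $v$. Follow a path in the cover from $a$ until it first reaches a hypothesis $a'$ in some $A_m$ with $v\in V_m$. The set $K=K_a(v)$ equals $K_{a'}(v)$ and has the same distribution under both hypotheses. By Equation 3, $K\subseteq V_m$.

Put $B=B_m(v)$. The proof of Theorem 2 shows that $v\perp(Y\cap K)\setminus B\mid B$ under $P_{a'}$. Since $K$ is free, we may remove $B\setminus K$ from the conditioning set. The resulting statement concerns only $K$, so it also holds under $P_a$. Since $K$ is free in $P_a$, we obtain
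$$v\perp Y\setminus(B\cap K)\mid B\cap K\qquad\text{under }P_a.$$
By weak union, we may enlarge the conditioning set to $\bigcup_{i:\,v\in V_i}B_i(v)$, which does not depend on $a$. This set together with $h$ is a valid parent set for $v$, and Theorem 1 bounds its size. □

## 5 LOWER BOUNDS

We now show that Theorems 2 and 3 cannot be improved beyond constant factors. The findings in our examples take the values $\pm1$.

**Definition** A *block* of strength $\rho\in(0,1)$ consists of a *center* $C$ of $w$ findings and a nonempty set $L$ of other findings, called *leaves*, with distribution
$$2^{-|C|-|L|}\prod_{u\in L}(1+\rho uz),\qquad\text{where } z=\prod_{v\in C}v.$$

Thus the center is uniform, and the leaves are conditionally independent noisy copies of its parity $z$.

**Definition** A *block model* has equally likely hypotheses $\mathbf h_0,\dots,\mathbf h_d$. Under $\mathbf h_0$ the findings are independent and uniform. Under each other hypothesis they are partitioned into independent blocks.

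A block model is strictly positive. Consider the cover $A_i=\{\mathbf h_0,\mathbf h_i\}$ for $1\le i\le d$. If all findings equal $+1$, changing any one of them changes the odds of $\mathbf h_i$ against $\mathbf h_0$. So every finding is relevant, and hence related, to $h$ given $[\![A_i]\!]$. In $D_i$, let the parents of each leaf be $h$ and the center of its block. This is a similarity network of both types, with overlap $d$ and width $w$.

Our first example extends the three gauges of Section 2.

**Theorem 4** *For all $d\ge2$ and $w\ge1$, there is a block model with $dw$ findings, overlap $d$, and width $w$ such that every reorientation has a node with at least $dw-1$ parents. So does every Bayesian network of $P(h,V)$.*

**Proof:** Divide the findings into sets $C_1,\dots,C_d$ of size $w$. Under $\mathbf h_i$, let all findings form one block with center $C_i$ and strength $1/2$. For $v\in C_i$, let $z'$ be the product of the other findings in $C_i$. Given $\mathbf h_i$ and all other findings, the log-odds of $v=+1$ is
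$$(\ln3)\,z'\sum_{u\notin C_i}u,$$
which depends on every other finding. If $v$ is last in a common order, all these findings must be its parents in the reoriented $D_i$.

The same argument applies to a Bayesian network of $P(h,V)$ whose last node is a finding. If its last node is $h$, then every finding is a parent of $h$, because the odds of $\mathbf h_1$ against $\mathbf h_0$ depend on every finding. □

To gain another factor of $d$, we need each finding to lose many parents' worth of independence in many local networks at once, and these parents must be different in different networks. Lines in a finite plane will provide this. We first measure the dependence among leaves when the center is not observed. Logarithms are natural.

**Lemma 5** *In a block with $|L|\rho^2\le1/4$, let $\eta_j$ be the entropy of a leaf given $j$ other leaves. Then $\eta_j-\eta_{j+1}\ge\rho^4/8$ for $0\le j\le|L|-2$.*

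**Proof:** Let $Y$ be a set of $j$ leaves, let $u,v$ be two further leaves, and put $m=\mathbb E[z\mid Y]$. Given $Y$, the covariance of $u$ and $v$ is $\rho^2(1-m^2)$. For two $\pm1$ variables, the absolute covariance equals the $\ell_1$ distance between their joint distribution and the product of its marginals. The inequalities of Pinsker and Jensen give
$$\eta_j-\eta_{j+1}=I(u;v\mid Y)\ge\tfrac12\rho^4(1-\mathbb Em^2)^2.$$
By Pinsker's inequality again, and because the leaves are independent given $z$,
$$\tfrac12\mathbb Em^2\le I(z;Y)\le j\,I(z;u)\le j\rho^2\le\tfrac14.$$
Here $I(z;u)\le\rho^2$ follows from $\ln(1+x)\le x$. Hence $\mathbb Em^2\le1/2$, and the claim follows. □

**Theorem 6 (Quadratic cost of merging)** *There are constants $c>0$ and $q_0$ with the following property. For every prime $q\ge q_0$ and every $w\ge1$, there is a block model $P$ with $n=q^2w$ findings, overlap $q$, and width $w$ such that*
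$$\mathrm{KL}(P\,\|\,Q)\ge cq$$
*for every distribution $Q$ represented by a Bayesian network on $\{h\}\cup V$ with at most $n^2/20$ arcs.*

**Proof:** Place $w$ findings at each point of the plane $\mathbb F_q^2$. For $1\le s\le q$, the lines of slope $s$ modulo $q$ partition the plane. Under $\mathbf h_s$, let the findings on each such line form a block of strength $\rho=1/(2\sqrt{qw})$. The center consists of the findings at the point of the line whose first coordinate is $s$. Each point is then the center of exactly one nonvertical line.

Fix a network for $Q$ and a topological order of it, in which $h$ may stand anywhere. For a finding $v$, let $Y(v)$ be the findings before $v$, and let $\pi(v)\subseteq Y(v)$ be the findings that are parents of $v$. Put
$$\delta_s(v)=H(v\mid\pi(v),h=\mathbf h_s)-H(v\mid Y(v),h=\mathbf h_s)\ge0,$$
where entropies are taken under $P$.

The divergence $\mathrm{KL}(P\|Q)$ is at least the sum of the entropies of the nodes given their parents, minus $H(h,V)$. This is the usual decomposition, used for trees by Chow and Liu (1968). Dropping the term for $h$ and conditioning every other term on $h$ can only decrease the sum. Since $H(h,V)=\ln(q+1)+\sum_vH(v\mid Y(v),h)$, we obtain
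$$\mathrm{KL}(P\,\|\,Q)\ge\frac1{q+1}\sum_{s=1}^q\sum_{v\in V}\delta_s(v)-\ln(q+1). \tag{4}$$

Let $E$ consist of the first $\lceil n/2\rceil$ findings. Call a nonvertical line *open* if its center is not contained in $E$. Call a pair of findings in $E$ *exposed* if they lie at different points and are both leaves of the same open line. We show that each exposed pair without an arc contributes to Equation 4, and then that there are many exposed pairs.

Let $v\in E$ be a leaf of an open line $\ell$ of slope $s$. A proper subset of a center is independent of its parity. Under $\mathbf h_s$, therefore, the leaves of $\ell$ are jointly independent of the set of all other findings in $E$. Since $Y(v)\subseteq E$, Lemma 5 gives
$$\delta_s(v)=\eta_\alpha-\eta_\beta\ge(\beta-\alpha)\rho^4/8,$$
where $\alpha$ and $\beta$ are the numbers of leaves of $\ell$ in $\pi(v)$ and in $Y(v)$. Thus each exposed pair not joined by an arc contributes at least $\rho^4/8=1/(128q^2w^2)$ to the double sum.

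To count exposed pairs, we use the standard second-moment identity for lines. Let $f(x)\in[0,w]$ be the number of findings of $E$ at the point $x$. Put $g=f-|E|/q^2$, so that $g$ sums to zero, and put $e(\ell)=\sum_{x\in\ell}f(x)$. Counting vertical lines too, each point lies on $q+1$ lines and two distinct points lie on exactly one. Hence
$$\sum_\ell\Big(e(\ell)-\frac{|E|}q\Big)^2=(q+1)\sum_xg(x)^2+\sum_{x\ne y}g(x)g(y)=q\sum_xg(x)^2\le\frac{q^3w^2}4 .$$
It follows that at most $q^{3/2}/4$ lines have $e(\ell)<(q/2-q^{3/4})w$.

The centers of distinct lines are disjoint, so at most $|E|/w\le(q^2+1)/2$ nonvertical lines fail to be open. Therefore at least $(q^2-1)/2-q^{3/2}/4$ lines are open and have at least
$$\lambda=(q/2-q^{3/4}-1)w$$
leaves in $E$. For large $q$, each of these lines carries at least $\lambda(\lambda-w)/2$ exposed pairs. No exposed pair lies on two lines. So there are at least $(1/16-o(1))n^2$ exposed pairs, where the error term tends to zero with growing $q$, uniformly in $w$.

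For large $q$ this exceeds $n^2/17$, and at least $n^2/17-n^2/20=3n^2/340$ exposed pairs have no arc. Equation 4 now gives
$$\mathrm{KL}(P\,\|\,Q)\ge\frac{3q^2}{340\cdot128\,(q+1)}-\ln(q+1),$$
which is at least $cq$ for suitable $c$ and $q_0$. □

For $w=1$, each local network is a forest apart from $h$. The similarity network has $O(n^{3/2})$ parameters, and the algorithm of Geiger and Heckerman (1993) for strictly positive distributions computes any posterior in polynomial time. In contrast, any Bayesian network on the same variables with divergence below $c\sqrt n$ has a node with $\Omega(n)$ parents, whose full table has $2^{\Omega(n)}$ entries.

We can now state the worst-case costs. Consider type 1 similarity networks with at most $n$ depicted findings, overlap at most $d$, and width at most $w$. Let $R(n,d,w)$ be the least bound on the number of parents per node under which all of them can be reoriented. Let $F(n,d,w)$ be the least such bound under which $P(h,V)$ always has a Bayesian network.

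**Theorem 7** *For all $n,d\ge2$ and $w\ge1$, with absolute implied constants,*
$$R(n,d,w)=\Theta(\min(n,dw)),\qquad F(n,d,w)=\Theta(\min(n,d^2w)).$$

**Proof:** The upper bounds follow from Theorems 2 and 3, since no node has more than $n$ parents.

Apply Theorem 4 with $d'=\min(d,n)$ and $w'=\min(w,\lfloor n/d'\rfloor)$. It shows that both $R$ and $F$ are at least $d'w'-1\ge\min(n,dw)/4$.

Now put $m=\min(d,\sqrt n)$. We have $\min(n,d^2w)\le m\cdot\min(n,dw)$, so the bound just proved settles $F$ when $m<2q_0$. Otherwise, Bertrand's postulate gives a prime $q\in[m/2,m]$. Apply Theorem 6 with this $q$ and width $\min(w,\lfloor n/q^2\rfloor)$. The number $n'$ of findings satisfies $\min(n,d^2w)/4\le n'\le n$. Every Bayesian network of this model has $n'+1$ nodes and more than $(n')^2/20$ arcs, so some node has at least $n'/40$ parents. □

## 6 LOCAL NETWORKS OF UNRESTRICTED WIDTH

One might hope to replace width in Theorem 2 by the number of parents in the local networks. If each node has at most one finding as a parent, the graphs $G_i$ are forests and the theorem applies. With two such parents, no bound of this kind holds.

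**Theorem 8** *For infinitely many $n$, there is a strictly positive distribution with $n$ binary findings that has a similarity network of both types with the following properties. There are two local networks, each node has at most two findings as parents, and every reorientation has a node with $\Omega(n)$ parents.*

**Proof:** For some constant $\Delta\ge3$ and arbitrarily large $N>6$, there is a $\Delta$-regular graph $\Gamma$ on $N$ vertices in which any two vertex sets of size at least $N/6$, disjoint or not, are joined by an edge. This follows from the expander mixing lemma for graphs whose nontrivial eigenvalues are below $\Delta/6$ in absolute value (Hoory et al., 2006).

Introduce findings $x_a$ and $y_a$ for each vertex $a$ of $\Gamma$. Define a directed acyclic graph $J_1$ whose roots are the $x_a$. For each vertex $b$ and each pair $\{a,a'\}$ of its neighbors, add a new *pair node* with parents $x_a$ and $x_{a'}$. Make the pair nodes of $b$ the leaves of a binary tree directed toward $y_b$, using new findings for the intermediate nodes. Define $J_2$ in the same way, with $x$ and $y$ exchanged and with its own new findings. In total, $n=O(N)$.

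There are three equally likely hypotheses. Under $\mathbf h_0$, all findings are independent and uniform. Under $\mathbf h_i$, for $i=1,2$, the nodes of $J_i$ have a strictly positive distribution whose independences are exactly the d-separations of $J_i$. Almost every choice of binary parameters has this property (Meek, 1995). The other findings remain independent and uniform.

Given $[\![\{\mathbf h_0,\mathbf h_i\}]\!]$, findings outside $J_i$ are unrelated to $h$. Under $\mathbf h_i$ no node of $J_i$ is independent of the rest, so the odds of $\mathbf h_i$ against $\mathbf h_0$ depend on each of these nodes. Adding arcs from $h$ to all nodes of $J_i$ therefore gives a local network $D_i$ of both types.

Fix a common order, and let $E$ be an initial segment containing exactly $N$ of the $2N$ findings $x_a,y_a$. By symmetry, assume that it contains at least $N/2$ of the $y_a$. The sets $A=\{a:x_a\notin E\}$ and $B=\{b:y_b\in E\}$ then both have size at least $N/2$. Form the bipartite graph between copies of $A$ and $B$ whose edges are those of $\Gamma$.

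Some component contains at least $N/6$ members of $B$. Otherwise we could divide the components into two groups, each with at least $N/6$ members of $B$. One group would contain at least $N/4$ members of $A$, with no edge to the members of $B$ in the other group. This contradicts the choice of $\Gamma$. Let $A'$ and $B'$ be the two sides of such a component.

For each $b\in B'$ and each pair of its neighbors that meets $A'$, take the first member of $E$ on the directed path from the pair node to $y_b$. Let $Z$ be the set of nodes so chosen. The trees are disjoint, so $|Z|\ge N/6$. Let $v$ be the last member of $Z$ in the common order, and let $Y\subseteq E$ be the nodes of $J_1$ before $v$.

Consider the moral graph of the subgraph of $J_1$ formed by $Y\cup\{v\}$ and its ancestors. It contains $Z$, all the pair nodes just used, and every $x_a$ with $a\in A'$. Two such findings $x_a,x_{a'}$ are adjacent whenever $a$ and $a'$ share a neighbor in $B'$. They thus form a connected set outside $E$. Each member of $Z$ is joined to this set by a path whose other nodes lie outside $E$.

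Hence each $u\in Z\setminus\{v\}$ is connected to $v$ by a path that avoids $Y\setminus\{u\}$. By the moralization criterion (Lauritzen et al., 1990), $Y\setminus\{u\}$ does not d-separate $u$ from $v$. So $u$ and $v$ are dependent given $Y\setminus\{u\}$ and $\mathbf h_1$, and $u$ must be a parent of $v$ in the reoriented $D_1$. Thus $v$ has at least $N/6-1$ parents. □

## 7 OPEN PROBLEMS

With no limit on the number of findings, the worst-case cost of reorientation lies between $dw-1$ and $(8d+2)(w+1)$ parents. We do not know the best constant, even for forests. We also do not know whether Theorem 6 has an analogue for total variation distance.

## References

Chow, C. K., and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

Geiger, D., and Heckerman, D. (1993). Inference algorithms for similarity networks. *Uncertainty in Artificial Intelligence*, 326–334. arXiv:1303.1493.

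Geiger, D., and Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence*, 82:45–74.

Heckerman, D. (1991). *Probabilistic Similarity Networks*. MIT Press.

van den Heuvel, J., and Kierstead, H. A. (2021). Uniform orderings for generalized coloring numbers. *European Journal of Combinatorics*, 91. arXiv:1907.12149.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

Matzkevich, I., and Abramson, B. (1992). The topological fusion of Bayes nets. *Uncertainty in Artificial Intelligence*. arXiv:1303.5417.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence*. arXiv:1302.4973.

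Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peña, J. M. (2011). Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687. arXiv:1101.1715.

*Strong coloring numbers and shallow minors* (2026). Preprint, arXiv:2612.20039.

Torrijos, P., Gámez, J. A., Puerta, J. M., and Aledo, J. A. (2026). Genetic algorithms for tractable Bayesian network fusion via pre-fusion edge pruning. arXiv:2609.03724.
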